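\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\renewcommand{\baselinestretch}{1.15}
\renewcommand{\d}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ha}{\tfrac12}
\newcommand{\mean}[1]{\big\langle #1\big\rangle}
\newcommand{\pr}[1]{{\cal P}\left[#1\right]}
\newcommand{\FF}{{\cal F}}
\newcommand{\XX}{{\bf X}}
\newcommand{\WW}{{\bf W}}
\newcommand{\BB}{{\bf B}}
\newcommand{\LL}{{\bf L}}
\newcommand{\ZZ}{{\bf Z}}
\newcommand{\CC}{{\bf C}}
\newcommand{\TT}{{\bf T}}
\newcommand{\MM}{{\bf M}}
\newcommand{\II}{{\bf I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\tb}{{\bf t}_b}
\newcommand{\ssb}{{\bf s}_b}
\newenvironment{result}{\begin{quote}\itshape}{\end{quote}}

\begin{document}

\begin{center}\LARGE\bf
Occupation density:\\
unbiased estimation from a few threshold crossings
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
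\end{center}

\begin{abstract}
\noindent
A scalar diffusion with unit additive noise and an unknown \(C^1\) drift
is observed continuously, \(n\) times, from zero until it reaches a
threshold. For several properties of the dynamics, the least \(n\) that
permits estimation without bias is determined, and the unbiased estimator
of least variance is found in closed form. At levels between zero and the
threshold, one path is enough for the splitting probability and the mean
number of excursions, a potential difference needs exactly two, and a
Boltzmann factor exactly three. The mean time from the last zero to the
threshold needs one. No number of paths is enough for the firing rate, or
for the potential below zero. For every \(n\ge2\) the estimator of the
potential is also minimax among all estimators, under a normalized
squared error.
\end{abstract}

\section{Introduction}

The drift of a stochastic differential equation (SDE) is usually
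reconstructed from long records, and the reconstruction is judged in a
limit where data are plentiful. When each path ends in a rare event, such
as the firing of a neuron or the escape of a particle from a well, only a
handful of paths may be available. One would then like statements that
are exact, however few the paths. Such statements are normally confined
to models with finitely many parameters. For threshold crossings they can
be obtained when the drift is an unknown function.

In Section 2 we fix our notation and show that the search for unbiased
estimators reduces to a search among functions of the occupation density.
In Section 3 we estimate the potential and its exponentials, and prove
that fewer paths will not do. In Section 4 we treat excursions, the last
zero crossing and the firing rate. The longer calculations are in the
Appendices.

\subsection{Measuring the dynamics with a few paths}

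Jansons and Lythe \cite{jl} studied the SDE
\begin{equation}
\d\XX_t=f(\XX_t)\,\d t+\d\WW_t,\qquad \XX_0=0,
\label{sde}
\end{equation}
up to the first time \(\tb\) at a threshold \(b>0\), as a model of a
neuron whose drift \(f=-U'\) is unknown. They calculated the statistics
of the excursions from zero, of the occupation density, and of the
portion of the path after the last zero \(\ssb\). They also observed that
even one path supplies an occupation density. This suggests a question.
\emph{How many paths are needed before a given property of \(f\) can be
measured with no systematic error, and what is then the best
measurement?} Freedom from bias matters when results are averaged over
many cells, each with its own drift and only a few spikes.

We assume that the paths are observed continuously, and allow any \(C^1\)
drift for which the threshold is reached with probability \(1\). For
\(0<x<b\) and \(0\le a<c<b\), the answers are as follows.

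\begin{center}
\begin{tabular}{lcc}
\hline
quantity & paths needed & Section\\
\hline
probability of reaching \(b\) before \(0\) from \(x\) & 1 & 4.1\\
mean number of excursions above \(x\) & 1 & 4.1\\
mean of \(\tb-\ssb\) & 1 & 4.2\\
potential difference \(\Delta=U(c)-U(a)\) & 2 & 3.1, 3.2\\
Boltzmann factor \(\ee^{-2\Delta}\) & 3 & 3.3\\
\(\ee^{2p\Delta}\), \(p\) real & \(\max(1,\lceil1-2p\rceil)\) & 3.3\\
potential at a level below \(0\) & no finite number & 3.2\\
firing rate \(1/\mean{\tb}\) & no finite number & 4.3\\
\hline
\end{tabular}
\end{center}

\noindent
Except for the firing rate, the lower limits persist even if the drift is
known to be arbitrarily close in \(C^1\) to a given one. The best
estimators are built from the pooled occupation density \(\LL\) and the
integral of its reciprocal. With one path, for example, the best
estimator of the first quantity is Kolmogorov's distribution function
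evaluated at \(\left(\int_0^x\d z/\LL_z\right)^{1/2}\).

\subsection{Drift estimation and local time}

Work on estimating an unknown drift function has concentrated on rates of
convergence, risk bounds and asymptotic efficiency. The data may be one
long path \cite{kut,dal}, many independent paths \cite{cgc}, or one path
followed to a threshold with weak noise \cite{gln}. The expression of the
likelihood through local time is familiar there \cite{psz}.
Reconstruction from exit data alone is studied in \cite{bc,exit}. For a
drift known up to a constant factor, exactly unbiased estimators are
obtained by choosing a suitable stopping rule \cite{ls}. Here the whole
function is unknown and the stopping rule is imposed by the threshold. We
know of no earlier determination, for this experiment, of the least
numbers of paths, of the best estimators, or of the exact minimax risk.

Our probabilistic tools are classical: the Ray--Knight theorem
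\cite{ry,nrw}, Yor's change of dimension formula \cite{yor}, and the
Laplace functionals of Pitman and Yor \cite{py}. The integral of
\(1/\LL\) is the clock used by Warren and Yor \cite{wy} and by Aldous
\cite{aldous} to condition Brownian motion on its local time. Their work
suggested the form of the estimators in Sections 4.1 and 4.2. The
reciprocal of the \emph{mean} occupation density after the last zero is
the transition path velocity of \cite{bm}.

\section{Occupation density}

Bold letters and hats denote random variables, and angle brackets denote
means. Let
\begin{equation}
U(x)=-\int_0^xf(z)\,\d z,\qquad S(x)=\int_0^x\ee^{2U(z)}\d z .
\end{equation}
The class \(\FF\) consists of the \(C^1\) functions \(f\) on
\((-\infty,b]\) with \(S(-\infty)=-\infty\), which is the condition for
\(\tb\) to be finite with probability \(1\). For \(0\le x\le b\) put
\begin{equation}
q(x)=\frac{S(x)}{S(b)},\qquad y(x)=S(b)-S(x),\qquad
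m(x)=2\ee^{-2U(x)}y(x).
\end{equation}
Then \(q(x)\) is the splitting probability, that of reaching \(b\) before
\(0\) from \(x\), and \(m(x)\) is the mean occupation density of one path
\cite{jl}.

The data are \(n\) independent paths of \eqref{sde}, each stopped at the
threshold. Let \(\LL_x\) be the sum of their occupation densities at
\(x\). The Ray--Knight theorem \cite[Ch.~XI]{ry}, applied to
\(S(\XX)\), gives
\begin{equation}
\LL_x=\ee^{-2U(x)}\ZZ_{y(x)},\qquad 0\le x\le b,
\label{rk}
\end{equation}
where \(\ZZ\) is a squared Bessel process of dimension \(2n\):
\begin{equation}
\d\ZZ_y=2n\,\d y+2\ZZ_y^{1/2}\d\BB_y,\qquad\ZZ_0=0,
\label{besq}
\end{equation}
with \(\BB\) a Wiener process. Thus \(\ZZ\) has the law of the squared
length of a Brownian motion in \(2n\) dimensions, and \(\ZZ_y/2y\) has
the gamma distribution of shape \(n\). A squared Bessel process of
dimension at least \(2\) is positive at all positive times. One of
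dimension in \([0,2)\) has a positive probability of visiting \(0\) in
any interval of time, whatever its starting point \cite[Ch.~XI]{ry}.

\subsection{Unbiased estimators}

An estimator \(\TT\) is any measurable function of the \(n\) paths. It is
\emph{unbiased} for \(\theta(f)\) if it is integrable, with mean
\(\theta(f)\), for every \(f\in\FF\). It is \emph{unbiased near}
\(f_0\in\FF\) if this holds for all \(f\in\FF\) with
\(\sup(|f-f_0|+|f'-f_0'|)\) less than some positive number.

By Girsanov's theorem and It\^o's formula, the density of the data with
respect to \(n\) Wiener paths stopped at \(b\) is
\begin{equation}
\exp\left(-nU(b)-\ha\int_{-\infty}^b\left(f'(x)+f(x)^2\right)\LL_x\,\d x\right).
\label{like}
\end{equation}
(Apply the theorem on the event that no path reaches \(-K\), and let
\(K\to\infty\).) All these laws therefore have the same null sets, and
conditional means given \(\LL\) do not depend on \(f\).

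Fix \(f_0\in\FF\), and mark quantities calculated with this drift by a
subscript \(0\). Let \(w\ge0\) be continuous on \((-\infty,b]\) with
bounded support, and write \((w,\LL)=\int w(x)\LL_x\d x\). Solve
\begin{equation}
\ha\psi''+f_0\psi'=w\psi,\qquad
\psi=1\mbox{ to the left of the support of }w.
\label{psi}
\end{equation}
Since \((\ee^{-2U_0}\psi')'=2w\ee^{-2U_0}\psi\), we have \(\psi\ge1\) and
\(\psi'\ge0\). The drift \(f_w=f_0+\psi'/\psi\) belongs to \(\FF\), and
\begin{equation}
f_w'+f_w^2=f_0'+f_0^2+2w,\qquad U_w(x)=U_0(x)-\log\frac{\psi(x)}{\psi(0)} .
\label{fw}
\end{equation}
By \eqref{like}, the density of the data for \(f_w\) with respect to
those for \(f_0\) is
\begin{equation}
\frac{\ee^{-(w,\LL)}}{\mean{\ee^{-(w,\LL)}}_0},\qquad\mbox{where}\qquad
\mean{\ee^{-(w,\LL)}}_0=\left(\frac{\psi(0)}{\psi(b)}\right)^n .
\label{tilt}
\end{equation}
If \(w\) is replaced by \(\lambda w\), then \(\psi(x)\) is an entire
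function of \(\lambda\), and \(f_{\lambda w}\to f_0\) in \(C^1\) as
\(\lambda\to0\).

Suppose that \(\TT\) is unbiased near \(f_0\) for \(\theta\), and that
\(\theta(f_{\lambda w})\) is real-analytic in \(\lambda>0\) for each
\(w\). By \eqref{fw}, the latter condition holds for potential
differences and their exponentials. Then
\begin{equation}
\mean{\TT\ee^{-(w,\LL)}}_0=\theta(f_w)\mean{\ee^{-(w,\LL)}}_0
\qquad\mbox{for every }w.
\label{key}
\end{equation}
Indeed, with \(\lambda w\) in place of \(w\), this holds for small
\(\lambda>0\) by \eqref{tilt}, and both sides are analytic in
\(\lambda>0\).

The functions \(\ee^{-(w,\LL)}\) are closed under multiplication and
generate the \(\sigma\)-field of \(\LL\). By the monotone class theorem,
their integrals determine a finite signed measure on it. Taking
\(\theta=0\) in \eqref{key}, we see that an estimator that is unbiased
near \(f_0\) for \(0\) has conditional mean \(0\) given \(\LL\). Applying
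this to a difference of two estimators, as in the argument of Lehmann and
Scheff\'e \cite{lsch}, gives the following.
\begin{result}
If a function \(\hat\theta\) of \(\LL\) is unbiased for \(\theta\), then
every unbiased estimator of \(\theta\) has conditional mean
\(\hat\theta\) given \(\LL\).
\end{result}
By Jensen's inequality, \(\hat\theta\) has the least variance (finite or
not) among unbiased estimators, for all drifts at once. The same is true
for any convex loss. We call \(\hat\theta\) the \emph{best} estimator.

\subsection{The reciprocal of the occupation density}

For \(0\le a<c<b\), define
\begin{equation}
\CC=\CC(a,c)=\int_a^c\frac{\d x}{\LL_x},\qquad
r=\log\frac{y(a)}{y(c)}=2\int_a^c\frac{\d x}{m(x)},\qquad\rho=\ee^{-r}.
\label{clock}
\end{equation}
By \eqref{rk},
\begin{equation}
\CC=\int_{y(c)}^{y(a)}\frac{\d y}{\ZZ_y}.
\end{equation}
Also let \(\bxi=\log(\ZZ_{y(a)}/\ZZ_{y(c)})\). By Brownian scaling, the
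law of \((\CC,\bxi)\) depends on the drift only through the number \(r\),
and \(\mean{\bxi}=r\).

We use the following result of Yor \cite{yor}, \cite[Ch.~XI]{ry}. If
\(2n+4p\ge2\), then
\begin{equation}
\MM_p=\exp\big(p\bxi-2p(p+n-1)\CC\big)
\label{yor}
\end{equation}
has conditional mean \(1\) given \(\ZZ\) up to time \(y(c)\). Weighting
the law of \(\ZZ\) by \(\MM_p\) changes its dimension on
\([y(c),y(a)]\) from \(2n\) to \(2n+4p\).

Rescale so that \(y(a)=1\) and \(y(c)=\rho\). By time inversion,
\(y^2\ZZ_{\rho/y}/\rho\) has the same law as \(\ZZ\). It also has the
same value of \(\CC\). Hence
\begin{equation}
(\ZZ_\rho/\rho,\;\ZZ_1,\;\CC)\quad\mbox{and}\quad(\ZZ_1,\;\ZZ_\rho/\rho,\;\CC)
\quad\mbox{have the same law.}
\label{swap}
\end{equation}

For \(p>0\), the mean of \(\ee^{-2p(p+n-1)\CC}\) is the mean of
\((\ZZ_\rho/\ZZ_1)^p\) under the weighted law. Under that law, given
\(\ZZ_\rho\), the variable \(\ZZ_1/(2-2\rho)\) is gamma with shape
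\(n+2p+{\bf k}\), where \({\bf k}\) is Poisson with mean
\(\ZZ_\rho/(2-2\rho)\). Averaging over \(\ZZ_\rho\), and then using
Euler's transformation of the hypergeometric function, we find
\begin{align}
\mean{\ee^{-2p(p+n-1)\CC}}
&=\rho^p(1-\rho)^n\sum_{k\ge0}
\frac{\Gamma(n+p+k)^2}{\Gamma(n)\Gamma(n+2p+k)}\frac{\rho^k}{k!}\nonumber\\
&=\frac{\Gamma(n+p)^2}{\Gamma(n)\Gamma(n+2p)}\,
\rho^p\,{}_2F_1(p,p;n+2p;\rho).
\label{lap}
\end{align}

The statistic \(\CC\) also supplies error bars. Rescaling so that
\(y(c)=1\), and using \(\int\d y/\ZZ_y\) as time (Lamperti's relation
\cite[Ch.~XI]{ry}), gives
\begin{equation}
\pr{\CC\le u}=F(r,u)=
\pr{\ZZ_1\int_0^u\ee^{2\WW_v+2(n-1)v}\d v\ge\ee^r-1},
\end{equation}
where \(\WW\) is a Wiener process independent of \(\ZZ_1\). For
\(r,u>0\), the function \(F\) is continuous, and it decreases strictly in
\(r\) from \(1\) to \(0\). Thus \(F(r,\CC)\) is uniform on \((0,1)\).
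Inverting it gives confidence intervals for \(r\), and hence for
\(q(c)=1-\rho\) when \(a=0\), whose coverage is exact for every
\(f\in\FF\) and every \(n\ge1\).

\section{The potential}

Let \(\Delta=U(c)-U(a)\), with \(0\le a<c<b\) unless stated otherwise. In
equilibrium one would read the potential from the logarithm of a
histogram. Here \eqref{rk} gives
\begin{equation}
\mean{\ha\log(\LL_a/\LL_c)}=\Delta+\ha r
\label{naive}
\end{equation}
for every \(n\). The threshold thus produces a bias that depends on the
unknown drift, and \(\Delta\) has an unbiased estimator if and only if
\(r\) has one.

\subsection{Two or more paths}

It\^o's formula and \eqref{besq} give
\begin{equation}
\ha\bxi=(n-1)\CC+\int_{y(c)}^{y(a)}\ZZ_y^{-1/2}\d\BB_y .
\label{ito}
\end{equation}
The stochastic integral has quadratic variation \(\CC\). If \(n\ge2\)
then \(\mean{1/\ZZ_y}=1/(2(n-1)y)\), so that
\(\mean{\CC}=r/(2(n-1))\) is finite. The integral then has mean \(0\) and
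variance \(\mean{\CC}\). Since \(\ha\log(\LL_a/\LL_c)=\Delta+\ha\bxi\),
we have proved the following.
\begin{result}
For \(n\ge2\), the best estimators of \(\Delta\) and \(r\) are
\begin{equation}
\hat\Delta=\ha\log\frac{\LL_a}{\LL_c}-(n-1)\int_a^c\frac{\d x}{\LL_x},
\qquad\hat r=2(n-1)\CC,
\label{dhat}
\end{equation}
and
\begin{equation}
\mean{(\hat\Delta-\Delta)^2}=\frac{r}{2(n-1)}.
\label{var}
\end{equation}
\end{result}
Moreover \(2(\hat\Delta-\Delta)=(\bxi-r)-(\hat r-r)\). The exchange
\eqref{swap} reverses the sign of the first bracket and preserves the
second, so the two are uncorrelated. Therefore
\begin{equation}
\mean{(\hat r-r)^2}\le\frac{2r}{n-1}.
\label{varr}
\end{equation}

The Fisher information for a change \(\chi\) in the drift is
\(n\int\chi^2m\,\d x\), so the Cram\'er--Rao bound for \(\Delta\) is
\(r/2n\). Compared with this bound, \eqref{var} loses exactly one path.
In Appendix 3 we show that, in the worst case, the loss cannot be
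recovered by accepting a bias.
\begin{result}
For every \(n\ge1\), with the infimum taken over all estimators,
\begin{equation}
\inf_{\TT}\;\sup_{f\in\FF}\;\frac{\mean{(\TT-\Delta)^2}}{r}=\frac1{2(n-1)}.
\label{minimax}
\end{equation}
The value is infinite for \(n=1\). For \(n\ge2\) it is attained by
\(\hat\Delta\).
\end{result}

\subsection{One path, and levels below zero}

When \(n=1\), the integral in \eqref{ito} has mean \(r/2\), and is only a
local martingale. In Appendix 2 we show that no other use of the path can
repair this.
\begin{result}
With one path there is no unbiased estimator of \(\Delta\), or of \(r\),
near any drift \(f_0\in\FF\).
\end{result}
The role of \(n-1\) can be seen from the process
\({\bf Y}=(\ZZ_y/2y)^{1/2}=(\LL_x/m(x))^{1/2}\). In the time
\(\d u=\d y/\ZZ_y\), equation \eqref{ito} becomes the Stratonovich SDE
\begin{equation}
\d{\bf Y}=\left((n-1){\bf Y}-{\bf Y}^3\right)\d u+{\bf Y}\circ\d\WW_u .
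\end{equation}
This is the pitchfork normal form with multiplicative noise, and one path
corresponds to the critical value of its parameter.

Below the starting point, additional paths do not help.
\begin{result}
If \(a<0\) and \(a<c\le b\), then \(U(c)-U(a)\) has no unbiased estimator
near any \(f_0\in\FF\), for any \(n\).
\end{result}
To see this, take a non-zero \(w\) with support in \((a,\min(c,0))\).
With positive probability no path reaches the support, so
\(\mean{\ee^{-\lambda(w,\LL)}}_0\) is bounded away from \(0\). If there
were an unbiased estimator, \eqref{key} would make
\(U_{\lambda w}(c)-U_{\lambda w}(a)\) bounded in \(\lambda>0\). But by
\eqref{fw} it equals \(U_0(c)-U_0(a)-\log\psi(c)\), and by \eqref{psi},
\(\psi(c)\) grows at least linearly in \(\lambda\).

\subsection{Exponentials of the potential}

Let \(0\le a_0<a_1<\dots<a_l<b\), let \(p_1,\dots,p_l\) be real, and
consider
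\begin{equation}
\theta(f)=\exp\Big(2\sum_{i=1}^lp_i\big(U(a_i)-U(a_{i-1})\big)\Big).
\end{equation}
\begin{result}
If \(n\ge1-2\min_ip_i\), the best estimator of \(\theta\) is
\begin{equation}
\hat\theta=\prod_{i=1}^l\left(\frac{\LL_{a_{i-1}}}{\LL_{a_i}}\right)^{p_i}
\exp\big(-2p_i(p_i+n-1)\CC(a_{i-1},a_i)\big).
\label{exphat}
\end{equation}
If \(n<1-2\min_ip_i\), there is no unbiased estimator near any
\(f_0\in\FF\).
\end{result}
For the first part, \eqref{rk} shows that \(\hat\theta/\theta\) is a
product of factors \eqref{yor} over consecutive intervals. Each has
conditional mean \(1\), so the product has mean \(1\).

For the second part, let \(\delta(x)=2n+4p_i\) on \((a_{i-1},a_i)\), and
\(\delta(x)=2n\) elsewhere in \([0,b]\). The hypothesis is that
\(\min\delta<2\). An estimator that uses \(n\) paths is also one that
uses more, and each extra path raises \(\delta\) by \(2\). We may
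therefore assume that \(0\le\min\delta<2\).

Let \(Q^\delta\) be the law of the right side of \eqref{rk}, for the
drift \(f_0\), when \(\ZZ\) is given dimension \(\delta(x)\) at time
\(y(x)\). In Appendix 1 we show that, if \(w\) vanishes on
\((-\infty,0]\),
\begin{equation}
\int\ee^{-(w,\ell)}Q^\delta(\d\ell)
=\exp\left(-\ha\int_0^b\delta\,(f_w-f_0)\,\d x\right).
\label{qdelta}
\end{equation}
Since \(U'=-f\), the right side of \eqref{key} is \(\theta(f_0)\) times
\eqref{qdelta}. If \(\TT\) were unbiased near \(f_0\), we would therefore
have
\begin{equation}
\mean{\TT\,1_{\{\LL\in A\}}}_0=\theta(f_0)\,Q^\delta(A)
\end{equation}
for every Borel set \(A\) of continuous functions on \([0,b]\). Let \(A\)
be the set of functions that vanish somewhere in \([0,b)\). The left side
is zero because \(2n\ge2\). The right side is positive because
\(\delta<2\) on an interval. This contradiction completes the proof.

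In particular, the Boltzmann factor \(\ee^{-2\Delta}\) needs three paths,
whereas its reciprocal needs one. Integrating \eqref{exphat} for
\(\ee^{2U(z)}\) over \(0<z<x\) gives the best estimator of the scale
function. For every \(n\ge1\) and \(0<x<b\) it is
\begin{equation}
\hat S(x)=\frac{\LL_0}{2n}\left(1-\ee^{-2n\CC(0,x)}\right).
\end{equation}

\section{Estimators for threshold crossing statistics}

In this Section \(0<x<b\) and \(\CC_x=\CC(0,x)\). The corresponding value
of \(\rho\) is \(1-q(x)\).

\subsection{Excursions}

Let \({\bf N}(x)\) be the number of excursions of one path, before
\(\ssb\), whose maximum exceeds \(x\). Then \cite{jl}
\begin{equation}
\pr{{\bf N}(x)=0}=q(x),\qquad
\mean{{\bf N}(x)}=\frac1{q(x)}-1=\sum_{k\ge1}\rho^k .
\label{nx}
\end{equation}
For a positive integer \(j\), formula \eqref{lap} reads
\begin{equation}
\mean{\ee^{-2j(j+n-1)\CC_x}}=\sum_{k\ge j}t_{j,k}\,\rho^k,\qquad
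t_{j,k}=\frac{\Gamma(n+j)^2\,\Gamma(k)^2}
{\Gamma(n)\,\Gamma(j)^2\,(k-j)!\,\Gamma(n+j+k)} .
\end{equation}
Put \(\beta_j=(j-1)!\,(n-1)!/(n+j-1)!\). In Appendix 4 we verify that
\begin{equation}
\sum_{j=1}^k(2j+n-1)t_{j,k}=n,\qquad
\sum_{j=1}^k(-1)^{j-1}(2j+n-1)\beta_jt_{j,k}=
\begin{cases}1&k=1,\\0&k\ge2.\end{cases}
\label{sums}
\end{equation}
Multiply by \(\rho^k\) and sum over \(k\). The first double series has
positive terms, and it dominates the second because \(\beta_j\le1\). Both
may therefore be rearranged, with the following result.
\begin{result}
For every \(n\ge1\), the best estimators of \(\mean{{\bf N}(x)}\) and
\(q(x)\) are
\begin{align}
\hat N(x)&=\frac1n\sum_{j\ge1}(2j+n-1)\,\ee^{-2j(j+n-1)\CC_x},
\label{nhat}\\
\hat q(x)&=1+\sum_{j\ge1}(-1)^j(2j+n-1)\beta_j\,\ee^{-2j(j+n-1)\CC_x}.
\label{qhat}
\end{align}
\end{result}
By Section 2.1, these are the conditional means, given \(\LL\), of the
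average count and of the fraction of paths with no such excursion. Thus
\(0\le\hat q\le1\), and counting excursions cannot improve on the single
number \(\CC_x\). The sum in \eqref{nhat} is the mean number of lines of
descent in population genetics \cite{tavare}, as the coalescent
description in \cite{aldous} leads one to expect. For one path,
\begin{equation}
\hat q(x)=\sum_{j=-\infty}^{\infty}(-1)^j
\exp\left(-2j^2\int_0^x\frac{\d z}{\LL_z}\right),
\end{equation}
which is Kolmogorov's distribution function at \(\CC_x^{1/2}\).

\subsection{Last zero crossing}

Changing the order of integration in the formula of \cite{jl} for the
mean duration of the last portion of a path gives
\(\mean{\tb-\ssb}=\int_0^bm(x)q(x)\,\d x\). By \eqref{swap}, and then
\eqref{yor} with \(p=1\),
\begin{equation}
\mean{\ZZ_\rho\,\ee^{-2n\CC}}=\rho\mean{\ZZ_1\ee^{-2n\CC}}=\rho\mean{\ZZ_\rho}.
\end{equation}
Hence \(\LL_x(1-\ee^{-2n\CC_x})\) has mean \(n\,m(x)q(x)\).
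\begin{result}
For every \(n\ge1\), the best estimator of \(\mean{\tb-\ssb}\) is
\begin{equation}
\frac1n\int_0^b\LL_x\left(1-\ee^{-2n\CC_x}\right)\d x .
\end{equation}
\end{result}
This estimator is at least as accurate as timing the last portions
directly, although it does not require the last zeros to be located.

\subsubsection{Recording only the last portions}

It is proposed in \cite{jl} that, when \(\tb\) is large, only the portion
after \(\ssb\) be recorded. This portion obeys \eqref{sde} with the drift
\(\tilde f=f+S'/S\), which satisfies
\(\tilde f'+\tilde f^2=f'+f^2\). Let \(\tilde\LL\) be the pooled
occupation density of \(n\) last portions.

For \(f=0\) the portions before and after \(\ssb\) are independent
\cite{williams}, and \eqref{like} is a product of a factor for each. The
density of the last portions is thus proportional to
\(\exp(-\ha\int(f'+f^2)\tilde\LL_x\d x)\). So \eqref{key} and its
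consequences hold for this smaller experiment, with \(\tilde\LL\) in
place of \(\LL\). The Ray--Knight theorem gives \eqref{rk} on \((0,b]\),
with \(U\) and \(y\) replaced by
\begin{equation}
\tilde U=U-\log S,\qquad
\tilde y(x)=\frac1{S(x)}-\frac1{S(b)}=\frac{\mean{{\bf N}(x)}}{S(b)} .
\end{equation}
For \(0<a<c<b\), the integral \(\tilde\CC=\int_a^c\d x/\tilde\LL_x\)
therefore has the law found in Section 2.2, with \(r\) replaced by
\begin{equation}
\tilde r=\log\frac{\mean{{\bf N}(a)}}{\mean{{\bf N}(c)}} .
\end{equation}
\begin{result}
From \(n\ge2\) last portions, the best estimator of \(\tilde r\) is
\(2(n-1)\tilde\CC\), and its variance is at most \(2\tilde r/(n-1)\).
From one last portion there is no unbiased estimator of \(\tilde r\) near
any \(f_0\in\FF\).
\end{result}
The first statement follows from \eqref{dhat} and \eqref{varr}. For the
second, \eqref{naive} would turn an unbiased estimator of \(\tilde r\)
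into one of \(\tilde U(c)-\tilde U(a)\). If \(w\) vanishes on
\((-\infty,a/2]\), then \(\tilde f_w=\tilde f_0\) on \((0,a/2]\), and
\(\tilde f_w\) and \(\tilde f_0\) are related by the first equation in
\eqref{fw}. Appendices 1 and 2 thus apply to \(\tilde f_0\), with
\([a/2,b]\) in place of \([0,b]\), and exclude such an estimator.

The relative frequencies of unsuccessful excursions can therefore be
measured without seeing any of them. Two last portions give \(\tilde r\)
with a root mean square relative error of at most \((2/\tilde r)^{1/2}\).
With only one, \eqref{lap} shows that
\(\mean{\exp(-\lambda\tilde\CC/\tilde r^2)}\to\exp(-\sqrt{\lambda/2})\)
as \(\tilde r\to\infty\), so the relative fluctuations of \(\tilde\CC\)
do not die away.

\subsection{Firing rate}

For a Poisson spike train, \(n-1\) divided by the sum of \(n\ge2\)
intervals is an unbiased estimator of the rate. This has no counterpart
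when the drift is unknown.
\begin{result}
For no \(n\) is there an estimator of \(1/\mean{\tb}\) that is unbiased
for all \(f\in\FF\) with \(\mean{\tb}<\infty\).
\end{result}
Suppose that \(\TT\) is one. Choose \(f_0\in\FF\) vanishing on
\([-1,b]\), with \(\int_{-\infty}^{-1}\ee^{-2U_0}\d x=M\), where \(M\) is
large but finite. The standard formula for a mean passage time, with
\eqref{fw}, shows that the mean of \(\tb\) for the drift \(f_w\) is
\begin{equation}
2\int_0^b\psi(x)^{-2}\int_{-\infty}^x\psi(z)^2\ee^{-2U_0(z)}\d z\,\d x .
\label{mfpt}
\end{equation}
Along each ray \(\lambda w\), \(\lambda>0\), this is positive and
analytic, so \eqref{key} holds. Now let \(w\) increase to \(\ha k^2\)
times the indicator of \((-1,b]\), where \(k>0\). Then \(\psi(x)\) tends
uniformly to \(\cosh k(x+1)\) on \([-1,b]\), and \eqref{mfpt} tends to
\(\phi(k)/k\), where
\begin{equation}
\phi(k)=(2M+b+1)\tanh k(b+1)-(2M+1)\tanh k .
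\end{equation}
By \eqref{tilt}, \eqref{key} and dominated convergence,
\begin{equation}
\phi(k)\,\Big\langle\TT\exp\Big(-\ha k^2\int_{-1}^b\LL_x\d x\Big)\Big\rangle_0
=k\left(\frac{\cosh k}{\cosh k(b+1)}\right)^n .
\end{equation}
Both sides are analytic in the sector \(|\arg k|<\pi/4\), and the right
side has no zero there. So \(\phi\) has none either.

However, as \(M\to\infty\),
\begin{equation}
\phi(\ha\log M+\kappa)\to b+4\ee^{-2\kappa},
\end{equation}
uniformly for complex \(\kappa\) in bounded sets. The limit vanishes at
\(\kappa=\ha\log(4/b)+\ha i\pi\). By Hurwitz's theorem, \(\phi\) has a
zero close to \(\ha\log(4M/b)+\ha i\pi\) when \(M\) is large. This zero
lies in the sector, which is a contradiction.

\section{Conclusion}

For paths followed to a threshold, the pooled occupation density contains
all the information about the drift, and each property of the drift has
at most one unbiased estimator that is a function of it. Between the
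starting point and the threshold, the estimators found here depend on the
integral of \(1/\LL\), whose law involves the drift through one number.

The least numbers of paths come from the positivity of the occupation
density. A record of \(n\) paths is a squared Bessel process of dimension
\(2n\). To estimate \(\ee^{2p\Delta}\) one must reweight it to dimension
\(2n+4p\), which is possible exactly when the new dimension is at least
\(2\). The potential difference corresponds to a derivative at \(p=0\),
and requires \(2n>2\). Its least worst-case normalized error is the one
that the Cram\'er--Rao bound assigns to \(n-1\) paths. The obstruction
for the firing rate is of a different kind, and we have proved it for the
whole class of drifts, not near each one. All the results assume
continuous observation; the effect of a finite sampling interval is not
treated.

\section*{Appendices}

\subsection*{1. Squared Bessel processes of varying dimension}

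We derive \eqref{qdelta} by the method of \cite{py}. Let \(\delta\ge0\)
be a step function. Take \(z=b-x\) as time, with all coefficients
evaluated at \(x=b-z\). Under \(Q^\delta\),
\begin{equation}
\d\ell=2\ell^{1/2}\d\BB_z+(\delta-2f_0\ell)\,\d z,\qquad\ell=0\mbox{ at }z=0.
\end{equation}
For \(\delta=2\) this is the SDE in the space variable of
\cite{nrw,jl}. The function \(g=f_w-f_0\) is non-negative and vanishes at
\(x=0\). By \eqref{fw}, \(g'+g^2+2f_0g=2w\). The process
\begin{equation}
\exp\left(-\ha g\ell+\int_0^z\left(\ha\delta g-w\ell\right)\d z'\right)
\end{equation}
is bounded. By It\^o's formula, its drift is the process itself times
\(\ha\ell\,(g'+g^2+2f_0g-2w)\), which is zero. Equating its means at
\(z=0\) and \(z=b\) gives \eqref{qdelta}.

\subsection*{2. The potential from one path}

Let \(n=1\), and suppose that \(\TT\) is unbiased for \(\Delta\) near
\(f_0\). On the non-negative continuous functions on \([0,b]\), define
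the finite signed measure
\begin{equation}
\mu(A)=\mean{(\TT-\Delta(f_0))\,1_{\{\LL\in A\}}}_0 .
\end{equation}
It is absolutely continuous with respect to \(Q^2\), the law of \(\LL\).
Let \(w\) vanish on \((-\infty,0]\), and put
\(G=\int_a^c(f_w-f_0)\d x\). By \eqref{key}, the transform
\(\int\ee^{-(w,\ell)}\mu(\d\ell)\) is \(-G\) times that of \(Q^2\).

Let \(\chi\) be the indicator of \([a,c]\). By \eqref{qdelta}, the
transform of \(Q^{4p\chi}\) is \(\ee^{-2pG}\), and that of
\(Q^{2+4p\chi}\) is \(\ee^{-2pG}\) times that of \(Q^2\). Comparing
transforms gives, for \(p>0\),
\begin{equation}
Q^{2+4p\chi}-Q^2=2\int_0^p\mu*Q^{4p'\chi}\,\d p',
\label{conv}
\end{equation}
where \(*\) is convolution with respect to addition of functions.

Let \(A_\varepsilon\) be the set of functions whose minimum on \([a,c]\)
is less than \(\varepsilon\). If a sum of two non-negative functions lies
in \(A_\varepsilon\), then so does each of them. The right side of
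\eqref{conv}, evaluated on \(A_\varepsilon\), therefore has modulus at
most \(2p\,|\mu|(A_\varepsilon)\). The left side has total mass zero, so
the same bound holds on the complement of \(A_\varepsilon\). By
\eqref{yor}, this says that
\begin{equation}
\left|\Big\langle\frac{\exp(p\bxi-2p^2\CC)-1}{p}\,
1_{\{\LL\notin A_\varepsilon\}}\Big\rangle_0\right|\le2|\mu|(A_\varepsilon).
\end{equation}
Outside \(A_\varepsilon\) we have \(\CC\le(c-a)/\varepsilon\). Also
\(\ee^{|\bxi|/4}\) is integrable, by the Cauchy--Schwarz inequality,
because \(\ZZ_{y(a)}\) and \(\ZZ_{y(c)}\) are exponential variables.
Letting \(p\to0\) by dominated convergence,
\begin{equation}
\left|\mean{\bxi\,1_{\{\LL\notin A_\varepsilon\}}}_0\right|\le2|\mu|(A_\varepsilon).
\end{equation}
As \(\varepsilon\to0\), the sets \(A_\varepsilon\) decrease to a set that
is null for \(Q^2\), and hence for \(|\mu|\). It follows that
\(\mean{\bxi}_0=0\). This contradicts \(\mean{\bxi}_0=r>0\). The
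statement about \(r\) now follows from \eqref{naive}.

\subsection*{3. Lower bound for biased estimators}

In view of \eqref{var}, only the lower bound in \eqref{minimax} needs
proof. Suppose that \(\mean{(\TT-\Delta)^2}\le Kr\) for all \(f\in\FF\),
with \(K\) finite. Let \(\chi\ge0\) be a \(C^1\) function, supported in
\([a,c]\), with integral \(1\). For large \(M\), choose \(f^M\in\FF\)
vanishing on \((-\infty,c]\) and having \(y(c)=M\). For the drift
\(f^M-\alpha\chi\) we have \(\Delta=\alpha\), \(|U|\le|\alpha|\) on
\([a,c]\), and
\begin{equation}
y(c)=M\ee^{2\alpha},\qquad
r\le\frac{y(a)-y(c)}{y(c)}\le\frac{(c-a)\ee^{2|\alpha|}}{M}.
\label{small}
\end{equation}
The logarithm of \eqref{like} is a quadratic in \(\alpha\) with leading
term \(-\ha\alpha^2\II\), where \(\II=\int\chi(x)^2\LL_x\d x\).

Replace \(\alpha\) by a Gaussian random variable \(\bal\) with mean \(0\)
and variance \(\sigma^2\). Given the data, \(\bal\) is Gaussian with
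variance \(1/(\II+\sigma^{-2})\). No function of the data has a mean
square error smaller than the mean of this variance. Hence
\begin{equation}
\Big\langle\frac{M}{\II+\sigma^{-2}}\Big\rangle\le K(c-a)\mean{\ee^{2|\bal|}} .
\end{equation}
For fixed \(\alpha\), \eqref{rk} gives
\(\II\le\ee^{2|\alpha|}\int\chi^2\ZZ_{y(x)}\d x\). By scaling,
\(\ZZ_{y(x)}/M\) may be replaced by \(\ZZ_{y(x)/M}\). By \eqref{small},
this tends to \(\ZZ_{\exp(2\alpha)}\), uniformly on \([a,c]\), as
\(M\to\infty\). Fatou's lemma now gives
\begin{equation}
\frac{\mean{\ee^{-4|\bal|}}\,\mean{1/\ZZ_1}}{\int\chi^2\d x}
\le K(c-a)\mean{\ee^{2|\bal|}} .
\end{equation}
Let \(\sigma\to0\), and let \(\int\chi^2\d x\) approach \(1/(c-a)\). Then
\(K\ge\mean{1/\ZZ_1}\). This mean is \(1/(2(n-1))\) for \(n\ge2\), and is
infinite for \(n=1\).

\subsection*{4. Two sums}

For the first identity in \eqref{sums} we use the terminating case of a
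classical summation \cite[\S4.4]{bailey}:
\begin{equation}
\sum_{i\ge0}(-1)^i\,\frac{A+2i}{A}\,
\frac{(A)_i(B)_i(D)_i}{i!\,(1+A-B)_i(1+A-D)_i}
=\frac{\Gamma(1+A-B)\Gamma(1+A-D)}{\Gamma(1+A)\Gamma(1+A-B-D)},
\end{equation}
where \((A)_i=A(A+1)\cdots(A+i-1)\). Take \(A=B=n+1\), \(D=1-k\) and
\(i=j-1\). The general term is then
\((2j+n-1)t_{j,k}/((n+1)t_{1,k})\), so the required sum is
\begin{equation}
(n+1)\,t_{1,k}\,\frac{\Gamma(n+k+1)}{\Gamma(n+2)\Gamma(k)}=n .
\end{equation}

For the second identity, put \(u_j=\beta_jt_{j,k}\) for \(j\le k\), and
\(u_{k+1}=0\). Then
\begin{equation}
j(n+j+k)\,u_{j+1}=(n+j)(k-j)\,u_j,\qquad1\le j\le k.
\end{equation}
With \(v_j=(j-1)(n+j+k-1)u_j\), it follows that
\begin{equation}
v_j+v_{j+1}=(k-1)(2j+n-1)u_j,\qquad v_1=v_{k+1}=0.
\end{equation}
For \(k\ge2\) the alternating sum therefore telescopes to zero. For
\(k=1\) its only term is \((n+1)u_1=1\).

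\end{document}
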